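\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TSC}{T_{\mathrm{SC}}}
\newcommand{\TSS}{T_{\mathrm{SS}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Exact Latency of Staircase Codes\\ under Shifted Exponential Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Staircase codes let a master outsource a linear computation on private data to $n$ workers, any $z$ of whom may collude, and decode from partial answers of any $k$ or more of them. We study the master's mean waiting time in the model of Bitar, Parag and El Rouayheb, where the delays are iid exponential or shifted exponential. Earlier work evaluated this mean for $n-k\le2$ and gave bounds otherwise. We determine it for all parameters, by a finite formula that can be evaluated in polynomially many operations. We also prove that the mean is at least $\max\{1/2,\,1-(k-z)^{-1/2}\}$ times the known upper bound, and we find second-order asymptotics. Without shift or collusion, the saving over classical secret sharing has supremum $2-e/2\approx64\%$, but it decays like $1/n$ at every fixed rate $0<k/n<1$.
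\end{abstract}

\section{Introduction}
A master holds a confidential matrix $A$ and asks $n$ untrusted workers to help it compute $A\mathbf{x}$. If $A$ is encoded with a threshold secret sharing scheme, the master must wait until $k$ workers have finished. With a Staircase code \cite{BR16}, it can also decode from shorter answers of a larger set of workers, and it uses whichever option is available first. Its waiting time is then a minimum of dependent, differently weighted order statistics.

Bitar, Parag and El Rouayheb \cite{BPR17} proposed this scheme. Their main theorem bounds the mean waiting time from above and below, and they left its exact value open. The bounds can be far apart even for small systems.

\begin{example}\label{ex}
Take $n=5$ non-colluding workers, $k=2$, and exponential delays of rate one. The bounds of \cite{BPR17} place the mean waiting time between $0.146$ and $0.392$, against $0.45$ for secret sharing. We show that it equals $11757/40040\approx0.294$, a saving of about $35\%$.
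\end{example}

{\em Related work:} The strongest earlier results that we know of are in \cite{BPR20}. That paper extends the bounds of \cite{BPR17} to colluding workers and shifted exponential delays. Both papers express the distribution as a multiple integral and evaluate it for $n-k\le2$. The later work \cite{PRAC} compares Staircase codes with an adaptive rateless scheme.

Several of our tools come from other subjects. Decomposing at the last boundary crossing is classical for Kolmogorov--Smirnov statistics, and general polynomial recursions for joint tails of order statistics are given in \cite{DLP}. The polynomials that arise here are a rescaling of the enumerators of acyclic digraphs found by Robinson \cite{Rob} and Stanley \cite{Sta}; see \cite{DAG} for their asymptotics. The approximation of an extremum by Brownian motion with parabolic drift, which underlies Theorem~\ref{thm:shift}, goes back to work on epidemics and fibre bundles \cite{Bar,Smi,DS}. We prove the version that we need, including convergence of the means.

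{\em Contributions:} In the model of \cite{BPR17,BPR20}, \emph{(i)} we find the distribution and the mean of the waiting time for all parameters; \emph{(ii)} we prove a simple lower bound that is always within a factor two of the known upper bound, and whose ratio to it tends to one as $k-z\to\infty$; \emph{(iii)} without shift or collusion, we find the asymptotic saving over secret sharing for every growth rate of $k$; and \emph{(iv)} with a fixed positive shift or a positive fraction of colluders, we find the second-order term of the mean, whose order changes at a critical rate. All results concern Staircase codes with their usual decoding rule. We make no claim of optimality among all secure schemes.

\section{System Model}
{\em Encoding:} In an $(n,k,z)$ system, $1\le z<k\le n$, each worker stores a share whose size is $1/(k-z)$ times that of $A$. Any $z$ shares are independent of $A$. With a Staircase code, the master recovers $A\mathbf{x}$ once, for some $d\in\{k,\dots,n\}$, there are $d$ workers that have each processed a fraction $(k-z)/(d-z)$ of their share. Classical secret sharing allows only $d=k$.

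{\em Delay model:} The time a worker would need for all of $A$ is $c\ge0$ plus an exponential variable of rate $\lambda$. These times are independent, and a part of the task takes a proportional part of the time. Put $\theta=\lambda c$, and let $X_1\le\dots\le X_n$ be the order statistics of $n$ standard exponentials. The waiting times of the two schemes are given by
\begin{equation*}
\lambda\TSC=\min_{k\le d\le n}V_d,\quad \lambda\TSS=V_k,\quad V_d\triangleq\frac{\theta+X_d}{d-z}.
\end{equation*}
The model of \cite{BPR17} is the case $z=1$, $c=0$.

{\em Notation:} With $H_n$ the $n$th harmonic number, let
\begin{equation*}
\mu_d=H_n-H_{n-d},\quad u_d=\frac{\theta+\mu_d}{d-z},\quad U=\min_{k\le d\le n}u_d .
\end{equation*}
Then $\E X_d=\mu_d$ and $\E V_d=u_d$. The upper bound of \cite{BPR17,BPR20} is $\lambda\E[\TSC]\le U$. We define the saving $S$ and the load $\rho$ by
\begin{equation*}
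S=1-\E[\TSC]/\E[\TSS],\qquad \rho=(n-k)u_k .
\end{equation*}
We write $x_+=\max\{x,0\}$, and $(B_s)_{s\in\mathbb R}$ is a two-sided standard Brownian motion.

\section{Main Results}
Define polynomials with integer coefficients $a_{r,j}$ by $Q_0=1$ and
\begin{equation}\label{eq:Q}
Q_r(q)=\sum_{i=1}^r(-1)^{i-1}\binom ri q^{ir}Q_{r-i}(q)=\sum_{j\le r^2}a_{r,j}q^j .
\end{equation}
Thus $Q_1=q$, $Q_2=2q^3-q^4$ and $Q_3=6q^6-6q^7+q^9$.

\begin{theorem}\label{thm:exact}
For every $(n,k,z)$ system and all $\lambda>0$, $c\ge0$,
\begin{multline}\label{eq:exact}
\lambda\E[\TSC]=\frac{\theta+H_n}{n-z}\\
-\sum_{d=k}^{n-1}\sum_j\frac{a_{n-d,j}\,e^{-j\theta/(d-z)}}{(d-z)(n-d)}\prod_{i=n-d}^n\frac{i(d-z)}{i(d-z)+j}.
\end{multline}
For $t>0$ and $s_d=((d-z)\lambda t-\theta)_+$, the probability $\Pr(\TSC\le t)$ equals
\begin{equation}\label{eq:cdf}
\sum_{d=k}^n\binom nd(1-e^{-s_d})^de^{-(n-d)s_d}Q_{n-d}(e^{-\lambda t}).
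\end{equation}
\end{theorem}

For $k<n$, evaluating \eqref{eq:Q} and \eqref{eq:exact} takes $O(n(n-k)^3)$ arithmetic operations and exponentials. The signs in \eqref{eq:exact} hide the size of the mean, so we also give simple bounds. With $0^0=1$, put
\begin{align*}
\ell_b&=\int_0^1(1-x)\sum_{d=0}^{b-1}\frac{(xd)^d}{d!}e^{-xd}\,\mathrm dx,\\
L_k&=\int_0^1(1-x)\sum_{d=0}^{k-1}\frac{(x(d-1))^d}{d!}e^{-x(d-1)}\,\mathrm dx
\end{align*}
for $b\ge1$, $k\ge2$. Both sequences increase, and $\ell_1=1/2$, $\ell_2=3/e-1/2$, $L_2=e-2$.

\begin{theorem}\label{thm:bounds}
For every $(n,k,z)$ system and all $\lambda>0$, $c\ge0$,
\begin{equation}\label{eq:general}
\ell_{k-z}\,U\le\lambda\E[\TSC]\le U,
\end{equation}
and $\ell_b\ge\max\{1/2,\,1-b^{-1/2}\}$. If $z=1$ and $c=0$, then for all $2\le k\le n$,
\begin{equation}\label{eq:uniform}
L_k\frac{\mu_k}{k}\le\lambda\E[\TSC]\le\big(L_k+4n^{-1/3}\big)\frac{\mu_k}{k}.
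\end{equation}
\end{theorem}

\noindent{\em Discussion:} The orders $b^{-1/2}$ and $n^{-1/3}$ cannot be improved (Section~\ref{sec:unshifted}). For $z=1$, $c=0$, the earlier lower bound on $\lambda\E[\TSC]$ is
\begin{equation*}
\max_{k\le d\le n}\int_0^\infty\Pr(X_k>(d-1)t)\,e^{-t(n-d)(n-d+1)/2}\,\mathrm dt .
\end{equation*}
The integral is at most $\mu_k/(d-1)$, and it is at most $2n^{-3/2}$ if $d\le n-n^{3/4}$. By \eqref{eq:uniform}, that bound therefore captures at most a fraction $R+o(1)$ of the mean when $k/n\to R\in[0,1]$. The ratio of the two sides of \eqref{eq:uniform}, in contrast, tends to one uniformly in $k$.

\noindent{\em Asymptotics:} The next two theorems give the difference between the mean and its first-order approximation.

\begin{theorem}\label{thm:unshifted}
Let $z=1$, $c=0$ and $2\le k<n$. Then $S\le1-\frac{k-1}{k}L_k\le2-e/2$. As $n\to\infty$:
\begin{enumerate}
\item if $k$ is fixed, then $S\to1-\frac{k-1}kL_k$;
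\item if $k\to\infty$ and $k^{3/2}/n\to x\in[0,\infty)$, then
\[
\sqrt k\,S\to G(x)\triangleq\E\sup_{0<v\le1}\Big(B_v-\frac{x(1-v)}{2v}\Big),
\]
where in particular $G(0)=\sqrt{2/\pi}$;
\item if $k^{3/2}/n\to\infty$, then $\rho<1$ eventually and
\begin{equation}\label{eq:queue}
S\sim\frac{\rho}{2(1-\rho)(k-z)}.
\end{equation}
\end{enumerate}
\end{theorem}

The supremum of the saving in this model is thus $2-e/2$, approached for $k=2$. If $k/n\to R\in(0,1)$, then $\rho\to\frac{1-R}R\log\frac1{1-R}<1$ and $S=\Theta(1/n)$. So the constant saving at low fixed rates that the simulations of \cite{BPR17} suggest does not persist for large $n$.

\begin{theorem}\label{thm:shift}
Fix $\lambda$ and $c$. Let $n\to\infty$ with $z<k<n$ and $z/n\to\zeta\in[0,1)$, where $\theta+\zeta>0$. Let $d_0$ be the least minimizer of $u_d$ over $z<d\le n$. Then $d_0/n\to R_*$, the unique root in $(\zeta,1)$ of
\begin{equation}\label{eq:Rstar}
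\frac{R-\zeta}{1-R}=\theta-\log(1-R).
\end{equation}
Suppose that $(k-d_0)/(n-d_0)^{2/3}\to y\in[-\infty,\infty]$. If $y=\infty$, then $\rho<1$ eventually and \eqref{eq:queue} holds. Otherwise
\begin{equation}\label{eq:airy}
\lambda\E[\TSC]=u_{d_0}-\frac{M(y)+o(1)}{(n-d_0)^{2/3}(d_0-z)},
\end{equation}
where $M(y)=\E\sup_{s\ge y}(B_s-s^2/2)$.
\end{theorem}

It is known that $M(-\infty)=0.99619\ldots$ \cite{DS,JLM}. Under the assumptions of Theorem~\ref{thm:shift}, the relative error of the upper bound $U$ is therefore of order $1/n$ at fixed rates in $(R_*,1)$. At fixed rates below $R_*$ it is asymptotic to
\[
\frac{M(-\infty)(1-R_*)^{1/3}}{R_*-\zeta}\,n^{-2/3}.
\]

In the proofs we rescale time so that $\lambda=1$, and we write $T=\TSC$ and $b=k-z$.

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}
\subsection{Distribution of the waiting time}
Let $N(s)$ be the number of $X_i$ that are at most $s$. Fix $t>0$ and a real $t_0$, and put $t_d=t_0+td$ and $q=e^{-t}$. Let $D$ be the largest $d\in\{0,\dots,n\}$ with $N(t_d)\ge d$. If $D=d<n$, then $d\le N(t_d)\le N(t_{d+1})\le d$. Hence $D=d$ if and only if $N(t_d)=d$ and $N(t_j)<j$ for all $j>d$.

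Let $P_r$ be the probability that the $j$th smallest of $r$ standard exponentials exceeds $jt$ for every $j\le r$, with $P_0=1$. Suppose $t_d\ge0$. Given $N(t_d)=d$, the overshoots of the other $n-d$ variables above $t_d$ are iid standard exponentials. Thus
\begin{equation}\label{eq:D}
\Pr(D=d)=\binom nd(1-e^{-t_d})^de^{-(n-d)t_d}P_{n-d}.
\end{equation}
If $t_d<0$ and $d\ge1$, the probability is zero.

To find $P_r$, take $t_0\ge0$, put $y=e^{-t_0}$ and sum \eqref{eq:D}:
\[
\sum_{d=0}^n\binom nd(1-yq^d)^d(yq^d)^{n-d}P_{n-d}=1 .
\]
This holds for all $y\in(0,1]$, so the coefficient of $y^n$ vanishes:
\[
\sum_{d=0}^n(-1)^d\binom ndq^{dn}P_{n-d}=0\qquad(n\ge1).
\]
This is the recursion \eqref{eq:Q}, so $P_r=Q_r(q)$.

Now choose $t_d=(d-z)t-\theta$. Then $V_d\le t$ means $N(t_d)\ge d$. So $T\le t$ exactly when $D\ge k$, which proves \eqref{eq:cdf}.

\subsection{Mean of the waiting time}
The term $d=n$ of \eqref{eq:cdf} is $\Pr(V_n\le t)$. Hence $\E T$ equals $u_n$ minus the integrals over $t>0$ of the other terms. In term $d$, substitute $s=(d-z)t-\theta$ and expand $Q_{n-d}$. With $\alpha=j/(d-z)$, the monomial $q^j$ contributes $a_{n-d,j}e^{-\alpha\theta}/(d-z)$ times the beta integral
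\[
\binom nd\int_0^\infty(1-e^{-s})^de^{-(n-d+\alpha)s}\mathrm ds=\frac1{n-d}\prod_{i=n-d}^n\frac i{i+\alpha}.
\]
This proves \eqref{eq:exact}. The formula has the following interpretation.

\begin{corollary}\label{cor}
Let $z=1$ and $c=0$. Let each of the $n(n-1)$ arcs between $n$ vertices appear at an independent exponential time of rate $\lambda$. Then $\TSC$ is distributed as the first time at which at least $k$ vertices can reach a directed cycle. For $k=2$, this is the time of the first cycle.
\end{corollary}
\begin{proof}
At time $t$ each arc is absent with probability $q$. Let $p_r$ be the probability that $r$ given vertices span no cycle. Inclusion--exclusion over the sinks, as in \cite{Rob}, gives $p_r=\sum_{i\ge1}(-1)^{i-1}\binom riq^{i(r-1)}p_{r-i}$, so $p_r=q^{-r}Q_r(q)$.

A given set of $d$ vertices is the set of those that reach a cycle exactly when each of its vertices has an out-neighbor in it, no arc enters it, and its complement spans no cycle. This has probability $(1-q^{d-1})^dq^{d(n-d)}p_{n-d}$. Summing over the sets of size at least $k$ gives \eqref{eq:cdf}.
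\end{proof}

\section{Proof of Theorem~\ref{thm:bounds}}
Let $\Gamma$ be a gamma process. It is nondecreasing, has independent stationary increments, and $\Gamma(a)$ has the gamma law of shape $a$ and scale one. The variables $Z_i=\Gamma(i)-\Gamma(i-1)$ are iid standard exponentials. By R\'enyi's representation \cite{Renyi}, we may take, jointly in $d$,
\[
X_d=\sum_{i=1}^dw_iZ_i,\qquad w_i=\frac1{n-i+1}.
\]

\begin{claim}\label{cl:const}
We have
\[
\ell_b=\E\inf_{d\ge b}\frac{\Gamma(d)}d,\qquad L_k=\E\inf_{d\ge k}\frac{\Gamma(d)}{d-1},
\]
and $\ell_b\ge\max\{1/2,\,1-b^{-1/2}\}$.
\end{claim}
\begin{proof}
Both infima are at most $1$ by the law of large numbers. Fix $0<x<1$. The ballot theorem \cite{Tak} states that
\begin{equation}\label{eq:ballot}
\Pr(\Gamma(j)>jx\text{ for all }j\ge1)=1-x .
\end{equation}
For $\nu\in\{0,1\}$, let $D$ be the largest $d\ge1$ with $\Gamma(d)\le(d-\nu)x$, or $0$ if there is none. It is almost surely finite. The argument for \eqref{eq:D}, applied to the Poisson process with points $\Gamma(1),\Gamma(2),\dots$, gives
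\[
\Pr(D=d)=(1-x)\frac{(x(d-\nu))^d}{d!}e^{-x(d-\nu)}
\]
for $d\ge\nu$. The formula also holds for $d=0$, $\nu=1$: conditioning \eqref{eq:ballot} on $Z_1>x$ shows that $1-x=e^{-x}\Pr(D=0)$. Almost surely, $\inf_{d\ge k}\Gamma(d)/(d-\nu)>x$ if and only if $D<k$. Integrating over $x$ proves both identities.

The expected maximum of a mean-zero martingale is at most the standard deviation of its last term \cite{DuS}. Apply this to the reverse martingale $1-\Gamma(d)/d$, $d=N,N-1,\dots,b$, and let $N\to\infty$. This gives $1-\ell_b\le b^{-1/2}$. Finally, $\ell_b\ge\ell_1=1/2$.
\end{proof}

\subsection{Lower bounds on the mean waiting time}
We truncate the weights $w_i$ and compare the resulting sums with a gamma process. For $a>0$, let
\[
F(a)=\E\inf_{j=0,1,\dots}\frac{\Gamma(a+j)}{b+j}.
\]

\begin{claim}\label{cl:compare}
Let $w>0$ and $0<a\le a'$. Suppose that for $k\le d\le n$,
\begin{equation}\label{eq:sigma}
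\sigma_d\triangleq\theta+\sum_{i=1}^d\min\{w_i,w\}\ge w(a+d-k).
\end{equation}
Then $\E T\ge wa\,F(a')/a'$.
\end{claim}
\begin{proof}
Take independent gamma processes $\Gamma^0,\dots,\Gamma^n$ with $\Gamma^i(1)=Z_i$ for $i\ge1$. Put $v_i=\min\{w_i/w,1\}$ and
\[
C_d=\Gamma^0(\theta/w)+\sum_{i=1}^d\Gamma^i(v_i).
\]
We have $\E[\Gamma^i(v_i)\mid Z_i]=v_iZ_i$. Hence
\[
w\,\E[C_d\mid Z_1,\dots,Z_n]\le\theta+X_d .
\]
The vector $(C_d)_d$ has the law of $(\Gamma(\sigma_d/w))_d$. Since the minimum is concave, the conditional Jensen inequality and then \eqref{eq:sigma} give
\[
\E T\ge w\,\E\min_{k\le d\le n}\frac{\Gamma(\sigma_d/w)}{d-z}\ge wF(a).
\]
It remains to show that $F(a)/a$ is nonincreasing. The function
\[
\phi(y)=\E\inf_{j\ge0}\frac{1+\Gamma(j)/y}{b+j}
\]
is nonincreasing. Independence of increments and the form of the gamma density give
\[
F(a)=\E[\Gamma(a)\phi(\Gamma(a))]=a\,\E\phi(\Gamma(a+1)).
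\]
As $\Gamma$ is nondecreasing, the claim follows.
\end{proof}

For \eqref{eq:general}, take $w=\max\{U,w_k\}$, $a=Ub/w$ and $a'=b$. If $w=w_k$, then
\[
\sigma_d=\theta+\mu_k+(d-k)w\ge Ub+(d-k)w .
\]
If $w=U>w_k$, then $\sigma_d=\theta+\mu_d\ge U(d-z)$ as long as $w_d\le U$, and afterwards $\sigma_d$ grows by $U$ at each step. So \eqref{eq:sigma} holds in both cases, and $\E T\ge UF(b)=U\ell_b$.

For \eqref{eq:uniform}, take $w=w_k$, $a=\mu_k/w_k$ and $a'=k$. Then \eqref{eq:sigma} is an equality, and $F(k)=L_k$ because $b=k-1$.

\subsection{Upper bounds on the mean waiting time}
The upper bound in \eqref{eq:general} is the known one and follows from $T\le V_d$. Now let $z=1$, $c=0$ and $\eta=n^{-1/3}$. Since $L_d\ge\ell_d$, we have for $d\ge3$
\begin{equation}\label{eq:delta}
\delta_d\triangleq\frac d{d-1}-L_d\le\frac1{d-1}+\frac1{\sqrt d}\le\frac2{\sqrt d}.
\end{equation}
If $n\le27$, then $L_k+4\eta>2$, and $\E T\le u_k\le2\mu_k/k$ suffices. Let $n>27$ and $p=\lceil n^{2/3}\rceil\ge10$. If $k\ge p$, then $\E T\le u_k=(L_k+\delta_k)\mu_k/k$ with $\delta_k\le2\eta$.

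Suppose $k<p$. Every sequence $(A_d)$ that is bounded below satisfies
\begin{equation}\label{eq:trunc}
0\le\min_{k\le d\le p}A_d-\inf_{d\ge k}A_d\le A_p-\inf_{d\ge p}A_d .
\end{equation}
For $A_d=\Gamma(d)/(d-1)$, the right side has mean $\delta_p$. Also $X_d\le\Gamma(d)/(n(1-\eta))$ for $d\le p$. Using $L_k+\delta_p\le p/(p-1)\le10/9$ and $\eta<1/3$, we get
\[
n\,\E T\le\frac{L_k+\delta_p}{1-\eta}\le L_k+2\eta+\frac53\eta .
\]
Since $1/n\le\mu_k/k$, this proves \eqref{eq:uniform}.

\section{Proofs of Theorems~\ref{thm:unshifted} and~\ref{thm:shift}}
A sum $Y=\sum_ic_i(Z_i-1)$ of variance $\sigma^2$ has $\E Y^4=3\sigma^4+6\sum_ic_i^4\le9\sigma^4$. Hence
\begin{equation}\label{eq:four}
\E(|Y|-a)_+\le\E Y^4/a^3\le9\sigma^4/a^3\qquad(a>0).
\end{equation}
By Doob's inequality, these bounds hold up to an absolute constant for the largest absolute partial sum of $Y$.

\subsection{Decoding from close to $k$ workers}
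\begin{claim}\label{cl:queue}
Consider any sequence of systems with $k<n$ and $\eps\triangleq1-\rho>0$. If $b\eps^2\to\infty$ and $\eps^3/u_k\to\infty$, then \eqref{eq:queue} holds.
\end{claim}
\begin{proof}
Put $r=n-k$, $\hat\rho=rV_k$ and $\Gamma_j=\Gamma(k+j)-\Gamma(k)$. The $\Gamma_j$ are independent of $\hat\rho$, and $\E\hat\rho=\rho$. The variable $\Xi=rb(V_k-T)$ satisfies
\[
\Xi=\max_{0\le j\le r}\frac b{b+j}\big(j\hat\rho-r(X_{k+j}-X_k)\big),
\]
where
\[
\Gamma_j\le r(X_{k+j}-X_k)\le\frac{r}{r-j+1}\Gamma_j .
\]
Since $S=\E\Xi/(b\rho)$, we must show that $\E\Xi\sim\rho^2/(2\eps)$.

Let $W_J(x)=\sup_{0\le j\le J}(jx-\Gamma_j)$ for $0\le x<1$. We use Spitzer's formula and the Pollaczek--Khinchine formula for the M/D/1 queue \cite{Asm}:
\[
\E W_J(x)=\sum_{j=1}^J\frac{\E(jx-\Gamma_j)_+}j,\quad \E W_\infty(x)=\frac{x^2}{2(1-x)}.
\]

{\em Upper bound.} Since $rw_i\le1$ for $i\le k$, the variance of $\hat\rho$ is at most $r\mu_k/b^2\le\rho/b$. Fix $\delta\in(0,1)$ and put $\rho_1=\rho+\delta\eps$. Then
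\[
\Xi\le W_\infty(\min\{\hat\rho,\rho_1\})+b(\hat\rho-\rho_1)_+ ,
\]
so \eqref{eq:four} gives
\[
\E\Xi\le\frac{\rho^2+\rho/b}{2(1-\delta)\eps}+\frac{9\rho^2}{b\delta^3\eps^3}.
\]
Here $b\rho\ge r\mu_k=\sum_{i=1}^k\frac r{r+i}\ge H_{k+1}-1\to\infty$, and $b\eps^2\to\infty$. Letting $\delta\to0$ after passing to the limit gives the upper bound.

{\em Lower bound.} For $1\le J\le r$, put $x=\rho(r-J+1)/r$. Restrict the maximum to $j\le J$ and apply Jensen's inequality in $\hat\rho$. This gives
\[
\E\Xi\ge\frac b{b+J}\,\E W_J(x).
\]
By passing to subsequences, we may assume that $\rho\to0$ or that $\rho$ is bounded away from zero. In the first case take $J=1$, for which $\E W_1(\rho)=\rho-1+e^{-\rho}\sim\rho^2/2$.

In the second case $r\eps^3=\rho\eps^3/u_k\to\infty$. We can thus choose $J$ with $J\eps^2\to\infty$ and $J=o(\min\{b,r\eps\})$. Then $x\sim\rho$ and $\eps\le1-x\sim\eps$. By \eqref{eq:four}, $\E(jx-\Gamma_j)_+\le9/(j\eps^3)$. Therefore
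\[
\E W_\infty(x)-\E W_J(x)\le9/(J\eps^3)=o(1/\eps),
\]
and $\E W_J(x)\sim\rho^2/(2\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unshifted}}\label{sec:unshifted}
The bound on $S$ and part 1 follow from \eqref{eq:uniform}, $\E\TSS=\mu_k/(k-1)$ and $L_k\ge e-2$.

For part 2, put $A_d=\sqrt k\,(nV_d-1)$ and fix an integer $K\ge2$. We have
\[
A_d=\frac{\sqrt k\,(\Gamma(d)-d+1+R_d)}{d-1},\quad R_d=\sum_{i=1}^d\frac{(i-1)Z_i}{n-i+1}.
\]
Uniformly for $k\le d\le Kk$, the mean of $R_d$ is $(1+o(1))d^2/(2n)$. The variance of $R_{Kk}$ is $O(k^3/n^2)=O(1)$. By Donsker's theorem and Doob's inequality, the process $A_{\lfloor ks\rfloor}$ converges in law to $B_s/s+xs/2$ on $[1,K]$, and its supremum norm is bounded in $L^2$. Hence
\[
\E\min_{k\le d\le Kk}A_d\to\E\min_{1\le s\le K}(B_s/s+xs/2).
\]
Apply \eqref{eq:trunc} with $p=Kk$, and then \eqref{eq:uniform} and \eqref{eq:delta} to the $(n,p,1)$ system. Extending the minimum to all $k\le d\le n$ lowers its mean by at most
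\[
\sqrt k\,\frac{n\mu_p}p\,\delta_p\le\frac{2+o(1)}{\sqrt K}.
\]
Now let $K\to\infty$. Since $\E A_k\to x/2$ and $nu_k\to1$, monotone convergence gives
\[
\sqrt k\,S\to\E\sup_{s\ge1}\big(-B_s/s-x(s-1)/2\big).
\]
By time inversion and symmetry of $B$, this is $G(x)$.

For part 3, put $r=n-k$. We have
\[
1-\frac{r\mu_k}k=\frac1k\sum_{i=1}^k\frac i{r+i}\ge\frac k{2n},
\]
and therefore
\begin{equation}\label{eq:eps}
\eps=1-\rho\ge\frac k{2n}-\frac1{k-1}.
\end{equation}
So $\eps\ge k/(3n)$ eventually, and $b\eps^2\to\infty$. If $k\le n/2$, then $\eps^3/u_k\ge r\eps^3\ge k^3/(54n^2)$. If $k>n/2$, then $\eps\ge1/6$ and $u_k=O(n^{-1}\log n)$. Claim~\ref{cl:queue} applies, which completes the proof.

{\em Sharpness of Theorem~\ref{thm:bounds}.} For $k=\lfloor n^{3/5}\rfloor$ and large $n$, \eqref{eq:eps} gives $u_k<w_{k+1}$, so $U=u_k$. By part 2, $1-\E T/U\sim\sqrt{2/(\pi b)}$. Next, part 2 and \eqref{eq:uniform} with $n=k^3$ give $1-L_k\sim G(0)/\sqrt k$. For $k\sim n^{2/3}$ it follows that
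\[
k\,\E T/\mu_k-L_k\sim(G(0)-G(1))\,n^{-1/3}.
\]
Here $G(1)<G(0)$, because the maximum of $B$ on $[0,1]$ is almost surely not attained at $1$.

\subsection{Proof of Theorem~\ref{thm:shift}}
{\em The minimizer.} For $z<d<n$, the difference $u_{d+1}-u_d$ has the sign of $\psi_d=\frac{d-z}{n-d}-\theta-\mu_d$. This sequence increases, since
\begin{equation}\label{eq:psi}
\psi_{d+1}-\psi_d=(d+1-z)\Big(\frac1{n-d-1}-\frac1{n-d}\Big).
\end{equation}
For $R\in(\zeta,1)$, $\psi_{\lfloor Rn\rfloor}$ tends to the left side of \eqref{eq:Rstar} minus its right side. This limit has derivative $(R-\zeta)/(1-R)^2>0$, is negative near $\zeta$, and tends to $\infty$ at $1$. Hence $R_*$ exists, is unique, and $d_0/n\to R_*$.

Put $m=n-d_0$, $b_0=d_0-z$ and $u=u_{d_0}$. Both $m$ and $b_0$ are of order $n$. Comparing $u$ with $u_{d_0\pm1}$ gives
\begin{equation}\label{eq:u}
1/(m+1)\le u\le1/m .
\end{equation}

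{\em The case $y=\infty$.} Summing \eqref{eq:psi} and using $\psi_{d_0}\ge0$, we get
\[
\eps=\frac{(n-k)\psi_k}{b}\ge\frac{b_0(k-d_0)}{bm}.
\]
Thus $n\eps^3\to\infty$ and $b\eps^2\to\infty$. If $k/n\le(1+R_*)/2$, then $u_k=O(1/n)$. Otherwise $\eps$ is bounded away from zero and $u_k=O(n^{-1}\log n)$. So Claim~\ref{cl:queue} applies.

From now on $y<\infty$, so that $k_0\triangleq\max\{k,d_0\}=d_0+O(n^{2/3})$.

{\em Step 1: indices far from $d_0$.} Fix $\eta>0$ with $\eta n\le\min\{m,b_0\}/2$ for large $n$. Let $T'$ be the minimum of $V_d$ over $d\ge k$ with $|d-d_0|\le\eta n$. We show that $\E[T'-T]=O(n^{-2})$.

Put $\tau=1/(1-R_*)$. The function
\[
h(v)=\theta-\log(1-v)-\tau(v-\zeta)
\]
is strictly convex on $[0,1)$, and $h(R_*)=h'(R_*)=0$. So there is $\gamma>0$ with $h(v)\ge\gamma$ whenever $|v-R_*|\ge\eta/2$. Choose $v_1\in(R_*+\eta,1)$ with $\theta-\log(1-v_1)\ge\tau+\gamma$. Put $\delta=\gamma(R_*-\zeta)/4$, and let $\mathcal E$ be the event that $|X_d-\mu_d|\le\delta$ for all $d\le v_1n$. The maximal fourth moment bound gives $\Pr(\mathcal E^c)=O(n^{-2})$.

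We have $\mu_d=-\log(1-d/n)+O(1/n)$ uniformly for $d\le v_1n$. On $\mathcal E$ and for large $n$, it follows that $nV_d\ge\tau+\gamma/2$ for all $d>z$ with $|d-d_0|>\eta n$. For $d\le v_1n$ this uses $h\ge\gamma$, and for larger $d$ it uses $nV_d\ge\theta+X_{\lfloor v_1n\rfloor}$. On the other hand, $nV_{k_0}\le\tau+\gamma/4+o(1)$ on $\mathcal E$. So $T=T'$ on $\mathcal E$. Finally, $0\le T'-T\le V_{k_0}$ and $\E V_{k_0}^2=O(n^{-2})$. The Cauchy--Schwarz inequality gives the stated bound.

{\em Step 2: rescaling.} Define
\begin{align*}
\xi&=m(V_{d_0}-u),\qquad g_j=m(\mu_{d_0+j}-\mu_{d_0}-ju),\\
Y_j&=m(X_{d_0+j}-X_{d_0}-\mu_{d_0+j}+\mu_{d_0}).
\end{align*}
Then $\Lambda\triangleq m^{2/3}b_0(V_{d_0}-T')$ is the maximum of
\[
A_j=\frac{b_0}{b_0+j}\cdot\frac{j\xi-g_j-Y_j}{m^{1/3}}
\]
over $j\ge k-d_0$ with $|j|\le\eta n$. All indices below lie in this range. There, $b_0/(b_0+j)\in[2/3,2]$, and $Y_j$ is a sum of $|j|$ centered exponentials with weights at most $2$ in absolute value. Also $\E\xi^2=O(1/n)$.

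The number $g_j$ is a sum over $1\le i\le|j|$ of the terms $\frac m{m-i+1}-mu$ if $j>0$, and of the terms $mu-\frac m{m+i}$ if $j<0$. By \eqref{eq:u}, each term is at least $(i-1)/(3m)$ and equals $i/m+O(1/m+i^2/m^2)$. Hence
\begin{equation}\label{eq:g}
g_j\ge\frac{j^2}{6m}-1,\qquad g_j=\frac{j^2}{2m}+O\Big(\frac{|j|}m+\frac{|j|^3}{m^2}\Big).
\end{equation}

Fix $K>\max\{y,0\}+1$, and let $\Lambda_K$ be the maximum of $A_j$ over $|j|\le Km^{2/3}$. On this range the weights in $Y_j$ tend to one uniformly in absolute value, and $j\xi/m^{1/3}$ tends to zero uniformly in $L^2$. Donsker's theorem and \eqref{eq:g} give convergence in law of $\Lambda_K$, and Doob's inequality bounds it in $L^2$. Therefore
\begin{equation}\label{eq:local}
\E\Lambda_K\to\E\max_{\max\{y,-K\}\le s\le K}(B_s-s^2/2).
\end{equation}

{\em Step 3: the remaining indices.} By \eqref{eq:g} and the inequality $j\xi\le j^2/(18m)+5m\xi^2$,
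\[
j\xi-g_j-Y_j\le1+5m\xi^2+\Big(|Y_j|-\frac{j^2}{18m}\Big)_+-\frac{j^2}{18m}.
\]
By the maximal form of \eqref{eq:four}, the maximum of the positive part over $l<|j|\le2l$ has mean $O(m^3/l^4)$. Sum this over $l=2^iKm^{2/3}$, $i\ge0$. We obtain a variable $\Delta\ge0$ with $\E\Delta=O(K^{-4})+o(1)$ such that
\[
A_j\le2\Delta-K^2/27\qquad\text{for }|j|>Km^{2/3}.
\]
Moreover $\Lambda_K\ge A_{k_0-d_0}$, whose second moment is bounded independently of $n$ and $K$. Thus
\begin{align*}
0\le\E[\Lambda-\Lambda_K]&\le2\E\Delta+\E\big(|A_{k_0-d_0}|-K^2/27\big)_+\\
&=O(K^{-2})+o(1).
\end{align*}
Let $n\to\infty$ and then $K\to\infty$. By \eqref{eq:local} and monotone convergence, $\E\Lambda\to M(y)$. Since $\E V_{d_0}=u$ and the error in Step 1 is $o(n^{-5/3})$, this proves \eqref{eq:airy}.

\section{Numerical Comparison}
Table~\ref{tab} compares the exact mean with the bounds for small systems. All entries are evaluations of formulas. The exact values for $(4,2)$ and $(6,4)$ agree with those in \cite{BPR17}. The other three rows have $n-k>2$.

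\begin{table}[h]
\centering
\caption{Mean waiting times for $z=1$, $c=0$, $\lambda=1$.}\label{tab}
\begin{tabular}{c|ccccc}
$(n,k)$ & Lower, \cite{BPR17} & $\ell_{k-1}U$ & Exact & $U$ & $\E[\TSS]$\\\hline
$(4,2)$ & 0.2381 & 0.2708 & 0.4127 & 0.5417 & 0.5833\\
$(5,2)$ & 0.1469 & 0.1958 & 0.2936 & 0.3917 & 0.4500\\
$(6,2)$ & 0.0972 & 0.1542 & 0.2257 & 0.3083 & 0.3667\\
$(6,3)$ & 0.1429 & 0.1861 & 0.2501 & 0.3083 & 0.3083\\
$(6,4)$ & 0.2057 & 0.2084 & 0.2871 & 0.3167 & 0.3167
\end{tabular}
\end{table}

For $k=2$, Corollary~\ref{cor} gives $\Pr(T>t)=e^{nt}Q_n(e^{-t})$, so $\E T=\sum_ja_{n,j}/(j-n)$, summed over the nonzero coefficients. Example~\ref{ex} follows from
\begin{multline*}
Q_5=120q^{15}-240q^{16}+90q^{17}+60q^{18}\\-20q^{19}-10q^{21}+q^{25}.
\end{multline*}
When $k$ is very close to $n$, the earlier lower bound can exceed the simple bounds of Theorem~\ref{thm:bounds}. In that range the exact formula \eqref{eq:exact} has few terms.

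\begin{thebibliography}{99}
\bibitem{BR16} R. Bitar and S. El Rouayheb, ``Staircase codes for secret sharing with optimal communication and read overheads,'' arXiv:1512.02990.
\bibitem{BPR17} R. Bitar, P. Parag, and S. El Rouayheb, ``Minimizing latency for secure distributed computing,'' in \emph{Proc. IEEE ISIT}, 2017, arXiv:1703.01504.
\bibitem{BPR20} R. Bitar, P. Parag, and S. El Rouayheb, ``Minimizing latency for secure coded computing using secret sharing via Staircase codes,'' arXiv:1802.02640.
\bibitem{PRAC} R. Bitar, Y. Xing, Y. Keshtkarjahromi, V. Dasari, S. El Rouayheb, and H. Seferoglu, ``Private and rateless adaptive coded matrix-vector multiplication,'' arXiv:1909.12611.
\bibitem{DLP} M. Denuit, C. Lef\`evre, and P. Picard, ``Polynomial structures in order statistics distributions,'' \emph{J. Statist. Plann. Inference}, vol. 113, 2003.
\bibitem{Rob} R. W. Robinson, ``Counting labeled acyclic digraphs,'' in \emph{New Directions in the Theory of Graphs}. Academic Press, 1973.
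\bibitem{Sta} R. P. Stanley, ``Acyclic orientations of graphs,'' \emph{Discrete Math.}, vol. 5, 1973.
\bibitem{DAG} S. Dovgal, \'E. de Panafieu, D. Ralaivaosaona, V. Rasendrahasina, and S. Wagner, ``The birth of the strong components,'' arXiv:2009.12127.
\bibitem{Bar} A. D. Barbour, ``A note on the maximum size of a closed epidemic,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol. 37, 1975.
\bibitem{Smi} R. L. Smith, ``The asymptotic distribution of the strength of a series-parallel system with equal load-sharing,'' \emph{Ann. Probab.}, vol. 10, pp. 137--171, 1982.
\bibitem{DS} H. E. Daniels and T. H. R. Skyrme, ``The maximum of a random walk whose mean path has a maximum,'' \emph{Adv. Appl. Probab.}, vol. 17, 1985.
\bibitem{JLM} S. Janson, G. Louchard, and A. Martin-L\"of, ``The maximum of Brownian motion with parabolic drift,'' arXiv:1002.0497.
\bibitem{Renyi} A. R\'enyi, ``On the theory of order statistics,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 4, 1953.
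\bibitem{Tak} L. Tak\'acs, \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.
\bibitem{DuS} L. E. Dubins and G. Schwarz, ``A sharp inequality for sub-martingales and stopping-times,'' \emph{Ast\'erisque}, no. 157--158, pp. 129--145, 1988.
\bibitem{Asm} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003, ch. VIII.
\end{thebibliography}

\end{document}
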